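\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{defn}{Definition}[section]
\newtheorem{myprop}{Proposition}
\newtheorem{myremark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dg}{dg}
\DeclareMathOperator{\im}{Im}
\newcommand{\E}{\mathbb E}
\newcommand{\cV}{\mathcal V}
\newcommand{\bG}{\bar{\mathbf G}}
\newcommand{\bphi}{\boldsymbol\phi}
\newcommand{\bSig}{\boldsymbol\Sigma}

\begin{document}
\title{Hidden Graphon Frequencies: Filter Design in the Limit up to a Factor of Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Abstract}

A graphon filter is designed by fitting a polynomial in the graphon operator to a target operator. Its coefficients are then used on large random graphs. We ask whether those graphs admit better filters, and make three contributions. First, for every graphon, we determine how sampling spreads the null space of the graphon operator over graph frequencies of order $N^{-1/2}$. The limiting measure can have atoms, which we call hidden frequencies. Second, for graphons with simple nonzero eigenvalues and edge probabilities strictly between $0$ and $1$, we prove that the best graph filter of any order retains at least half of the squared residual of the graphon design. The constant $1/2$ is sharp, already for consensus on two-block models. Third, for graphons bounded away from $0$ and $1$, we show that any improvement requires a filter order proportional to $\log N$. In block models with simple hidden frequencies this order suffices, and the coefficients need not depend on the sampled graph.

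\section{Introduction}

A simple graph filter is a polynomial in a graph shift operator. When the graph is known, the polynomial that best imitates a prescribed linear operator can be found by least squares \cite{SMR}. Morency and Leus \cite{ML} proposed to solve this problem on the graphon from which the graph is drawn, with a target specified in a fixed basis. They observed that the residual depends strongly on the graphon, and that some targets, including consensus on certain models, stay out of reach.

Graphon design rests on the convergence of a fixed filter along a sequence of sampled graphs \cite{ML}. This convergence has since been extended to Lipschitz and continuous frequency responses \cite{RCR,MLK}, and is used as an argument for designing on the limit \cite{GJK}. It shows that the graphon residual can be attained on large graphs. It does not show that nothing better can be attained, because the best filter may change with the number of nodes $N$. A graphon filter gives one common gain to the whole null space of the graphon operator, whereas sampling typically splits this space into many distinct frequencies. We therefore ask: \emph{if a target is out of reach on the graphon, is it also out of reach on the sampled graphs?}

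Our first contribution describes the splitting. At scale $N^{-1/2}$, the spectral content of every graphon signal converges to an explicit measure, for any measurable graphon (Theorem~\ref{th:limit}). Part of a signal that the graphon annihilates can concentrate at a single point of this measure. The second contribution answers the question. Let $R_\infty$ be the least squared residual on the graphon, and $R_N$ the least squared residual on the sampled graph. Under two nondegeneracy assumptions,
\begin{align}
\tfrac12R_\infty-o_P(1)\le R_N\le R_\infty+o_P(1). \nonumber
\end{align}
Thus graphon design loses at most $3$~dB (Theorem~\ref{th:half}). It can lose arbitrarily close to $3$~dB on the consensus task (Theorem~\ref{th:sharp}). The third contribution locates the filter order at which this loss appears, namely a constant times $\log N$ (Theorems~\ref{th:short} and \ref{th:block}).

Our tools come from random matrix theory. The bulk eigenvalue distribution of graphon models is known \cite{Zhu}, as are eigenvalues beyond the bulk \cite{CCH} and those produced by hubs \cite{NN}. Isotropic resolvent laws are available for bounded expectation matrices \cite{EKS}. Bigot and Male \cite{BM} give finite-$N$ resolvent approximations and an outlier equation for Gaussian noise with a variance profile and an arbitrary deformation. Finite-rank perturbations are also known to create eigenvalues in internal spectral gaps \cite{BBCF}, and this is the mechanism behind our example. Here the expectation has norm of order $\sqrt N$ and may have infinite rank. What we add is its limiting effect for an arbitrary graphon, and the sharp consequences for filter design.

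Section~\ref{sec:setup} states the two design problems. Section~\ref{sec:qve} constructs the limiting measure, and Section~\ref{sec:limit} proves convergence to it. Its atoms are studied in Section~\ref{sec:hidden}. Section~\ref{sec:design} contains the design results, and Section~\ref{sec:ex} works out examples in closed form.

Vectors and matrices attached to the sampled graph are bold. The norm $\|\cdot\|$ is the Euclidean, $L^2$ or operator norm, and $\|\cdot\|_F$ is the Frobenius or Hilbert-Schmidt norm. The operator $f\otimes g$ has kernel $f(x)g(y)$. Limits of random quantities are in probability as $N\to\infty$, and ``w.h.p.'' means with probability tending to one.

\section{Graphs, Targets, and Residuals}
\label{sec:setup}

\subsection{Sampled Graphs and Signals}

Let $W:[0,1]^2\to[0,1]$ be symmetric and measurable. Draw independent uniform labels $x_1,\dots,x_N$, and then join each pair $i\ne j$ independently with probability $W(x_i,x_j)$. The shift operator is $\mathbf S=\mathbf A/N$, where $\mathbf A$ is the adjacency matrix.

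Let $T$ be the integral operator with kernel $W$. Its nonzero eigenvalues $\lambda_k$ have real orthonormal eigenfunctions $\phi_k$, with $|\phi_k|\le1/|\lambda_k|$. The orthogonal projection onto $\ker T$ is $P_0$.

The sample of $f\in L^2[0,1]$ is $\mathbf f=[f]_N=N^{-1/2}(f(x_i))_{i}$. By the law of large numbers, $\mathbf f^*\mathbf g\to\langle f,g\rangle$. Given $x_i$, the variables $A_{ij}f(x_j)$, $j\neq i$, are independent with mean $Tf(x_i)$ and second moment at most $\|f\|^2$. Hence
\begin{align}
\E\|\mathbf S\mathbf f-[Tf]_N\|^2\le2\|f\|^2/N. \label{eq:basic}
\end{align}

\subsection{The Two Design Problems}

A target is a real finite-rank operator $D=\sum_{a,b}d_{ab}\,f_a\otimes f_b$. Its sample is $\mathbf D=\sum_{a,b}d_{ab}\mathbf f_a\mathbf f_b^T$, so $\|\mathbf D\|_F\to\|D\|_F$. For example, the consensus target $1\otimes1$ has the averaging matrix as its sample. With $h$ ranging over real polynomials, define
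\begin{align}
R_\infty&=\inf_h\|h(T)-D\|_F^2,\nonumber\\
R_{N,K}&=\min_{\deg h\le K}\|h(\mathbf S)-\mathbf D\|_F^2,\qquad R_N=R_{N,N}.\nonumber
\end{align}
The first is the design problem of \cite{ML}, written in an orthonormal basis and without truncation. In the second, $h$ may depend on the graph and the labels. Its objective is the mean squared output error for a white input. We use two assumptions.
\begin{itemize}
\item[(A1)] The nonzero eigenvalues of $T$ are simple.
\item[(A2)] There is no set $U$ of positive measure such that $W\in\{0,1\}$ almost everywhere on $U\times U$.
\end{itemize}
Put $d_k=\langle\phi_k,D\phi_k\rangle$, and let $D_0$ be the symmetric part of $P_0DP_0$.

\begin{myprop}\label{pr:base}
Under (A1),
\begin{align}
R_\infty=\|D\|_F^2-\sum_kd_k^2\ \ge\ \|D_0\|_F^2. \nonumber
\end{align}
If $h(0)=h'(0)=0$, then $\|h(\mathbf S)-\mathbf D\|_F\to\|h(T)-D\|_F$. If $K\to\infty$ with $N$, then $R_{N,K}\le R_\infty+o_P(1)$.
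\end{myprop}

\begin{proof}
A finite residual requires $h(0)=0$. In that case $h(T)$ lies in the closed span of the orthonormal operators $\phi_k\otimes\phi_k$. Conversely, by (A1), $\phi_k\otimes\phi_k=T^2\psi(T)$ for a continuous $\psi$. Approximating $\psi$ uniformly shows that polynomials divisible by $s^2$ are dense in this span. This gives the formula for $R_\infty$. The inequality holds because $D_0$ is the projection of $D$ onto a subspace orthogonal to the span.

For $j\ge3$, convergence of cycle densities gives $\tr\mathbf S^j\to\tr T^j$ \cite{LL}. So $\|h(\mathbf S)\|_F\to\|h(T)\|_F$ when $s^2$ divides $h$. Iterating \eqref{eq:basic} gives $\tr(h(\mathbf S)\mathbf D)\to\tr(h(T)D)$. The last two claims follow.
\end{proof}

\section{Edge Fluctuations and the Limiting Measure}
\label{sec:qve}

The fine structure of the spectrum depends on the edge variance $V=W(1-W)\le1/4$. We use two published results. The first is \cite[Thm.~2.1]{AEK}, and the second is the independent-entry case of \cite[Cor.~2.3]{EKS}.

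\begin{theorem}\label{th:qve}
Let $V\ge0$ be a bounded symmetric kernel on a probability space, with integral operator $\cV$. For $\im z>0$, the equation
\begin{align}
-1/m=z+\cV m \label{eq:qve}
\end{align}
has a unique bounded solution with positive imaginary part. It has the form $m(x,z)=\int(\xi-z)^{-1}\rho_x(\mathrm d\xi)$, where $\rho_x$ is a symmetric probability measure supported in $|\xi|\le2\sqrt{\sup V}$.
\end{theorem}

\begin{theorem}\label{th:gap}
Let $\mathbf X$ be a real symmetric $N\times N$ matrix whose entries on and above the diagonal are independent, centered, and bounded by $N^{-1/2}$. Let $\rho_i$ be given by Theorem~\ref{th:qve} for the kernel $N\E X_{ij}^2$ on $N$ equally likely points. For each $\varepsilon>0$, w.h.p. and uniformly over such matrices, every eigenvalue of $\mathbf X$ is within $\varepsilon$ of $\bigcup_i\operatorname{supp}\rho_i$.
\end{theorem}

Take $V=W(1-W)$ and put $\sigma=z+\cV m=-1/m$. Regarding $\sigma$ as a multiplication operator, define
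\begin{align}
F(z)=-\big(P_0\,\sigma(\cdot,z)\,P_0\big)^{-1}. \label{eq:F}
\end{align}
The inverse is taken on $\ker T$ and extended by zero. It exists because $\im\sigma\ge\im z$. The function $F$ is analytic, has nonnegative imaginary part, and satisfies $-zF(z)\to P_0$ at infinity. By the Nevanlinna representation,
\begin{align}
F(z)=\int\frac{E(\mathrm d\xi)}{\xi-z},\qquad E(\mathbb R)=P_0, \nonumber
\end{align}
for a measure $E$ whose values are positive semidefinite operators.

For $|z|>3/2$ we have $|\cV m|\le1/2$. Thus $F$ extends analytically to this region, where it is odd, and self-adjoint for real $z$. Consequently \emph{$E$ is supported in $[-3/2,3/2]$ and is invariant under $\xi\mapsto-\xi$}. This symmetry will be the source of the factor two.

\section{Sampled Graphs and the Null Space}
\label{sec:limit}

Write $\mathbf Y=\sqrt N\,\mathbf S=\mathbf X+\mathbf B$, where $\mathbf B$ is the expectation of $\mathbf Y$ given the labels. Set $\mathbf G=(\mathbf Y-z)^{-1}$, and let $\bG$ be its expectation given the labels. Let $V_{ij}=V(x_i,x_j)$ for $i\neq j$ and $V_{ii}=0$. Finally, let $\bSig$ be the diagonal matrix with entries $\Sigma_i=N^{-1}\sum_jV_{ij}\bar G_{jj}$.

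We first derive an approximate equation for $\bG$. We then remove the large matrix $\mathbf B$ from it, and identify $\bSig$.

\subsection{An Approximate Equation}

The next estimate is a version for bounded entries of the approximate subordination property in \cite{BM}. Its proof is the expansion method of \cite{KKP}.

\begin{myprop}\label{pr:dyson}
Condition on the labels, and suppose that $\eta=\min(1,\im z)\ge N^{-1/2}$. For fixed unit vectors $\mathbf u,\mathbf v$,
\begin{align}
\operatorname{Var}(\mathbf u^*\mathbf G\mathbf v)&\le C/(N\eta^6),\label{eq:var}\\
\|\bG(\mathbf B-z-\bSig)-\mathbf I\|&\le C/(\sqrt N\eta^4).\label{eq:dyson}
\end{align}
The constant is absolute, and the bounds remain true with any fixed real symmetric matrix in place of $\mathbf B$.
\end{myprop}

\begin{proof}
Put $\mathbf a=\mathbf G\mathbf v$ and $\mathbf c=\mathbf G^*\mathbf u$, both of norm at most $1/\eta$. Change $X_{ij}=X_{ji}$ to another value in $[-N^{-1/2},N^{-1/2}]$, and mark the new quantities with primes. The resolvent identity gives
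\begin{align}
\|\mathbf a'-\mathbf a\|&\le2(|a_i|+|a_j|)/(\sqrt N\eta),\label{eq:change}\\
|\mathbf u^*(\mathbf G'-\mathbf G)\mathbf v|&\le2(|c_i||a'_j|+|c_j||a'_i|)/\sqrt N.\nonumber
\end{align}
The squares of the latter differences, summed over all pairs, total at most
\begin{align}
\frac CN\sum_{i,j}|c_i|^2\Big(|a_j|^2+\frac{|a_i|^2}{N\eta^2}\Big)\le\frac{2C}{N\eta^6}.\nonumber
\end{align}
The Efron-Stein inequality yields \eqref{eq:var}.

The derivative of $a_j$ in $X_{ij}$ is $-G_{jj}a_i-G_{ji}a_j$. By \eqref{eq:change}, the second derivative is $O(\eta^{-2}(|a_i|+|a_j|))$ throughout the interval. Taylor's formula therefore gives
\begin{align}
\E[X_{ij}a_j]={}&-\frac{V_{ij}}N\E[G_{jj}a_i+G_{ji}a_j]\nonumber\\
&+O\big(N^{-3/2}\eta^{-2}\,\E[|a_i|+|a_j|]\big).\nonumber
\end{align}
Sum over $j$ and view the result as a vector indexed by $i$. The remainder has norm $O(N^{-1/2}\eta^{-3})$. The terms $G_{ji}a_j$ contribute at most $1/(N\eta^2)$ to each coordinate. By \eqref{eq:var}, replacing $G_{jj}$ with $\bar G_{jj}$ changes coordinate $i$ by $O(N^{-1/2}\eta^{-3}(\E|a_i|^2)^{1/2})$. Thus
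\begin{align}
\|\E[\mathbf X\mathbf G]+\bSig\bG\|\le C/(\sqrt N\eta^4).\nonumber
\end{align}
Take expectations in $(\mathbf X+\mathbf B-z)\mathbf G=\mathbf I$ and transpose to obtain \eqref{eq:dyson}.
\end{proof}

For the rest of this section fix $z$ with $\im z\ge1$. Then $\|\bG\|\le1$ and $\|\bSig\|\le1/4$. So \eqref{eq:dyson} shows that $\|\bG\mathbf B\|$ is bounded.

\subsection{Removing the Mean}

By \eqref{eq:basic} and Jensen's inequality, $N^{-1/2}\mathbf B\bphi_k-\lambda_k\bphi_k\to0$ in norm. Multiplying by $\bG$ gives $\|\bG\bphi_k\|\to0$. By density,
\begin{align}
\|\bG\mathbf f\|\to0\qquad\text{for }f\perp\ker T.\label{eq:range}
\end{align}

Next let $W^r=W-\sum_{k\le r}\lambda_k\phi_k\otimes\phi_k$. Let $\mathbf B^r$ have zero diagonal and off-diagonal entries $N^{-1/2}W^r(x_i,x_j)$. For fixed $r$, in operator norm,
\begin{align}
\mathbf B=\sqrt N\sum_{k\le r}\lambda_k\bphi_k\bphi_k^T+\mathbf B^r+O(N^{-1/2}).\label{eq:split}
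\end{align}
Suppose $f\in\ker T$. Then $\sqrt N\bphi_k^T\mathbf f$ has mean zero and bounded variance. Also $W^r$ annihilates $f$, so
\begin{align}
\E\|\mathbf B^r\mathbf f\|^2\le\iint W^r(x,y)^2|f(y)|^2\,\mathrm dx\,\mathrm dy.\nonumber
\end{align}
This tends to zero with $r$, because $\int W^r(x,y)^2\mathrm dx=\sum_{k>r}\lambda_k^2\phi_k(y)^2$ is at most one and decreases to zero almost everywhere. Using \eqref{eq:range} and \eqref{eq:split}, first with $N\to\infty$ and then with $r\to\infty$, we obtain
\begin{align}
\|\bG\mathbf B\mathbf f\|\to0\qquad\text{for }f\in\ker T.\label{eq:null}
\end{align}

\subsection{Identifying the Diagonal}

Restrict $\bG\mathbf B$ to the span of $\bphi_1,\dots,\bphi_r$ and to its orthogonal complement. For fixed $r$, \eqref{eq:split} gives
\begin{align}
\|\bG\mathbf B\|_F\le\sqrt r\,\|\bG\mathbf B\|+\|\mathbf B^r\|_F+O(1).\nonumber
\end{align}
Since $\E\|\mathbf B^r\|_F^2\le N\iint(W^r)^2$, it follows that $N^{-1}\|\bG\mathbf B\|_F^2\to0$. The diagonal of \eqref{eq:dyson} now reads
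\begin{align}
\bar G_{ii}(z+\Sigma_i)=-1+\varepsilon_i,\qquad N^{-1}\textstyle\sum_i|\varepsilon_i|^2\to0.\nonumber
\end{align}

Put $m_i=m(x_i,z)$ and $\tilde\Sigma_i=N^{-1}\sum_jV_{ij}m_j$. As in \eqref{eq:basic}, $\E|\tilde\Sigma_i-\cV m(x_i)|^2=O(1/N)$. Hence $m_i(z+\tilde\Sigma_i)=-1+\tilde\varepsilon_i$, with $\tilde\varepsilon_i$ also small in mean square. Both $z+\Sigma_i$ and $z+\tilde\Sigma_i$ have modulus at least one, so
\begin{align}
|\bar G_{ii}-m_i|\le\frac1{4N}\sum_j|\bar G_{jj}-m_j|+|\varepsilon_i|+|\tilde\varepsilon_i|.\nonumber
\end{align}
Averaging over $i$ shows that $N^{-1}\sum_i|\bar G_{ii}-m_i|\to0$. The bounded numbers $z+\Sigma_i-\sigma(x_i,z)$ therefore tend to zero in mean square. By truncating $f$, we conclude that for every $f\in L^2$,
\begin{align}
\|(z+\bSig)\mathbf f-[\sigma f]_N\|\to0.\label{eq:sig}
\end{align}

\subsection{The Limit}

For $f\in\ker T$, apply \eqref{eq:dyson}, \eqref{eq:null}, \eqref{eq:sig} and \eqref{eq:range}, in that order:
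\begin{align}
\mathbf f=-\bG[\sigma f]_N+o_P(1)=-\bG[P_0\sigma f]_N+o_P(1).\nonumber
\end{align}
Given $g\in L^2$, choose $f=F(z)g$, so that $P_0\sigma f=-P_0g$. Another use of \eqref{eq:range} gives $\|\bG\mathbf g-[F(z)g]_N\|\to0$. By \eqref{eq:var}, $\mathbf f^*\mathbf G\mathbf g\to\langle f,F(z)g\rangle$ for all $f,g\in L^2$.

The functions $(\xi-z)^{-1}$ with $|\im z|\ge1$ span a dense subspace of $C_0(\mathbb R)$, the continuous functions vanishing at infinity. Moreover, the same argument applies to $\mathbf X$ alone, with $\mathbf B=0$ and $P_0$ replaced by the identity. We have proved the following, without using (A1) or (A2).

\begin{theorem}\label{th:limit}
For every graphon, all real $f,g\in L^2[0,1]$, and all $\psi\in C_0(\mathbb R)$,
\begin{align}
\mathbf f^T\psi(\sqrt N\,\mathbf S)\,\mathbf g&\to\int\psi(\xi)\,\langle f,E(\mathrm d\xi)g\rangle,\label{eq:main}\\
\mathbf f^T\psi(\mathbf X)\,\mathbf g&\to\iint f(x)g(x)\psi(\xi)\rho_x(\mathrm d\xi)\,\mathrm dx.\label{eq:noise}
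\end{align}
\end{theorem}

\section{Hidden Frequencies}
\label{sec:hidden}

\begin{defn}
A real number $\theta$ is a hidden frequency of $W$ if $E_\theta:=E(\{\theta\})\ne0$. It is simple if $E_\theta$ has rank one.
\end{defn}

\subsection{General Graphons}

For real $\theta$, put $w(x)=\int(\xi-\theta)^{-2}\rho_x(\mathrm d\xi)\in(0,\infty]$. This is the increasing limit of $\im m(x,\theta+i\eta)/\eta$ as $\eta\downarrow0$.

\begin{myprop}\label{pr:atoms}
(a) Under (A2), zero is not a hidden frequency.

(b) If $V\ge v_0>0$ and $\theta$ is a hidden frequency, then $w$ is integrable. Moreover, \eqref{eq:qve} has a real solution $m$ at $z=\theta$, and $w=m^2(1+\cV w)$.

(c) If $0<v_0\le V\le2v_0$, there are no hidden frequencies.
\end{myprop}

\begin{proof}
Suppose $f=E_\theta g\ne0$. Let $z=\theta+i\eta$ and $f_\eta=-i\eta F(z)g$. The integral representation of $F$ gives $\|f_\eta\|\le\|g\|$ and $f_\eta\to f$ in $L^2$. By \eqref{eq:F}, $P_0\sigma f_\eta=i\eta P_0g$, and hence
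\begin{align}
\int\sigma|f_\eta|^2=i\eta\langle f_\eta,g\rangle.\label{eq:pair}
\end{align}
Take imaginary parts, divide by $\eta$, and apply Fatou's lemma along a subsequence on which $f_\eta$ converges almost everywhere. This gives $\int(\cV w)|f|^2<\infty$. So there are a finite $M$ and a set $U$ of positive measure with $\cV w\le M$ on $U$.

(a) Let $\theta=0$. By symmetry of $\rho_x$, $m(x,i\eta)=ip(x)$, where $0<p\le\eta w$ and $1/p=\eta+\cV p$. On $U$ we then have $\cV p\le M\eta$ and $p\ge1/((1+M)\eta)$. For $x\in U$ it follows that
\begin{align}
\int_UV(x,y)\,\mathrm dy\le M(1+M)\eta^2.\nonumber
\end{align}
Letting $\eta\downarrow0$ contradicts (A2).

(b) We have $v_0\int w\le M$. Since $\int|\xi-\theta|^{-1}\rho_x(\mathrm d\xi)\le\sqrt{w(x)}$, dominated convergence shows that $m(\cdot,\theta+i\eta)$ has a real limit $m$, almost everywhere and in $L^1$. Thus $\sigma$ converges uniformly to $\theta+\cV m$, and \eqref{eq:qve} holds in the limit. Dividing $\im m=|m|^2\im\sigma$ by $\eta$ gives the equation for $w$.

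(c) In the limit, \eqref{eq:pair} says $\int\sigma|f|^2=0$. So the real function $\sigma$ cannot have a constant strict sign. Its oscillation is at most $v_0\|m\|_{L^1}$, and hence $|\sigma|\le v_0\|m\|_{L^1}$. Integrating $1=|m||\sigma|$ gives $1\le v_0\|m\|^2$. On the other hand, (b) gives $\int w\ge\|m\|^2(1+v_0\int w)$, which forces $v_0\|m\|^2<1$.
\end{proof}

\subsection{Block Models}

By a block model we mean a graphon that is constant on the products $U_a\times U_b$ of a finite partition, with all values in $(0,1)$. Let $\alpha_b>0$ be the measure of $U_b$. Then $m$ is constant on blocks, and $\cV$ acts on such functions as the matrix $(V_{ab}\alpha_b)$. Let $r$ be the rank of $T$, and define the $r\times r$ matrix
\begin{align}
Q(z)=\Big(\int m(x,z)\phi_k(x)\phi_l(x)\,\mathrm dx\Big)_{k,l}.\nonumber
\end{align}

Call a real $\theta$ \emph{stable} if \eqref{eq:qve} has a real block-constant solution $m$ at $z=\theta$ for which $L=\operatorname{diag}(m)^2\cV$ has spectral radius less than one. This is the usual criterion for a spectral gap, see \cite{AltEK}. The determinant argument below follows \cite{BGN,BM}.

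\begin{myprop}\label{pr:block}
Let $W$ be a block model.

(a) Every hidden frequency is stable.

(b) At a stable $\theta$, the function $m(\cdot,z)$ continues analytically to the stable solution, with derivative $m'=(I-L)^{-1}m^2$. The rank of $E_\theta$ is $\dim\ker Q(\theta)$. If this kernel is spanned by one real vector $c$, and $\phi=\sum_kc_k\phi_k$, then
\begin{align}
E_\theta=\frac{(m\phi)\otimes(m\phi)}{\int m'\phi^2}.\label{eq:residue}
\end{align}

(c) If $\theta$ is a simple hidden frequency, then each sufficiently small interval centered at $\theta$ contains exactly one eigenvalue of $\mathbf Y$ w.h.p. Its unit eigenvector $\mathbf u_\theta$ satisfies
\begin{align}
(\mathbf f^T\mathbf u_\theta)(\mathbf u_\theta^T\mathbf g)\to\langle f,E_\theta g\rangle\quad\text{for real }f,g\in L^2.\nonumber
\end{align}
\end{myprop}

\begin{proof}
(a) Proposition~\ref{pr:atoms}(b) supplies a finite positive vector $w$ with $Lw=w-m^2<w$ in every coordinate.

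(b) The Jacobian of $1/m+z+\cV m$ in $m$ is $-m^{-2}(I-L)$, which is invertible. The implicit function theorem gives an analytic solution on a fixed disc about $\theta$, for all block proportions close to $\alpha$. This solution is real for real $z$, where its derivative $(I-L)^{-1}m^2$ is positive. It therefore has positive imaginary part just above the real axis. By uniqueness and analytic continuation, it is the solution of Theorem~\ref{th:qve}. In particular, for all these proportions the measures $\rho_x$ vanish on a fixed interval about $\theta$.

Let $\Phi:\mathbb C^r\to L^2$ have columns $\phi_k$. For $\im z>0$, the matrix $Q$ has positive definite imaginary part, and
\begin{align}
F=m-m\Phi Q^{-1}\Phi^Tm.\nonumber
\end{align}
Indeed, the right side maps into $\ker T$, and applying $P_0\sigma$ to it gives $-P_0$. Now $Q'(\theta)$ is positive definite. Taking the Schur complement onto $\ker Q(\theta)$ shows that $\det Q$ vanishes at $\theta$ to order $\dim\ker Q(\theta)$. It also shows that $Q^{-1}$ has at most a simple pole, with residue $C(C^TQ'(\theta)C)^{-1}C^T$, where the columns of $C$ are a basis of that kernel. Since $m\Phi$ is injective, the claims follow.

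(c) Write $\mathbf Y=\mathbf X'+\sqrt N\boldsymbol\Phi\boldsymbol\Lambda\boldsymbol\Phi^T$, where $\boldsymbol\Phi$ has columns $\bphi_k$ and $\boldsymbol\Lambda=\operatorname{diag}(\lambda_k)$. The matrix $\mathbf X'-\mathbf X$ is diagonal, of norm $O(N^{-1/2})$.

Add independent diagonal entries $\pm(V(x_i,x_i)/N)^{1/2}$ to $\mathbf X$. Given the labels, the equation \eqref{eq:qve} of the resulting matrix is the block equation with the empirical proportions. By (b) and Theorem~\ref{th:gap}, w.h.p. $\|\mathbf X'\|\le2$, and $\mathbf X'$ has no eigenvalue in a fixed disc about $\theta$. In that disc, the eigenvalues of $\mathbf Y$ are, with multiplicity, the zeros of the determinant of
\begin{align}
N^{-1/2}\boldsymbol\Lambda^{-1}+\boldsymbol\Phi^T(\mathbf X'-z)^{-1}\boldsymbol\Phi.\nonumber
\end{align}
By \eqref{eq:noise} and equicontinuity, this matrix tends to $Q(z)$ uniformly on smaller discs. Rouch\'e's theorem gives exactly one eigenvalue. Near $\theta$, the measure $E$ consists of its atom alone. The last claim is therefore \eqref{eq:main} with a bump function $\psi$.
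\end{proof}

\section{Graphon Filter Design}
\label{sec:design}

Define the \emph{hidden gain} of the target by
\begin{align}
\Gamma=\sum_\theta\tr\big[(D_0E_\theta)^2\big],\nonumber
\end{align}
where the sum runs over the hidden frequencies. It depends only on $W$ and $D$. We assume (A1) throughout this section.

\subsection{Filters of Arbitrary Order}

Let $\mathbf u_i$ be an orthonormal eigenbasis of $\mathbf Y$, with eigenvalues $\xi_i$. For a matrix $\mathbf M$, put $\dg\mathbf M=(\mathbf u_i^T\mathbf M\mathbf u_i)_i$, so that $\|\dg\mathbf M\|\le\|\mathbf M\|_F$. Let $\mathcal P_K$ be the orthogonal projection, in the Frobenius inner product, onto polynomials in $\mathbf S$ of degree at most $K$. These polynomials are diagonal in our basis. Hence
\begin{align}
R_{N,K}&=\|\mathbf D\|_F^2-\|\mathcal P_K\mathbf D\|_F^2,\label{eq:proj}\\
\|\mathcal P_K\mathbf M\|_F&\le\|\dg\mathbf M\|.\nonumber
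\end{align}

Suppose $f$ and $g$ are real eigenfunctions of $T$ with different eigenvalues, one of which may be zero. By \eqref{eq:basic}, their samples asymptotically occupy disjoint parts of the spectrum of $\mathbf S$. Therefore
\begin{align}
\|\dg(\mathbf f\mathbf g^T)\|^2=\langle\dg(\mathbf f\mathbf f^T),\dg(\mathbf g\mathbf g^T)\rangle\to0.\label{eq:orth}
\end{align}
Let $\Pi_r=P_0+\sum_{k\le r}\phi_k\otimes\phi_k$. The operator $\Pi_rD\Pi_r$ is the sum of $P_0DP_0$, the terms $d_k\phi_k\otimes\phi_k$ with $k\le r$, and finitely many terms $f\otimes g$ of the kind just considered. It follows that
\begin{align}
\Big\|\dg\mathbf D-\dg\mathbf D_0-\sum_{k\le r}d_k\dg(\bphi_k\bphi_k^T)\Big\|\nonumber
\end{align}
is at most $\|D-\Pi_rD\Pi_r\|_F+o_P(1)$. The $r+1$ subtracted vectors are asymptotically orthogonal by \eqref{eq:orth}. Letting $r$ grow, we obtain
\begin{align}
\|\dg(\mathbf D-\mathbf D_0)\|^2&\le\textstyle\sum_kd_k^2+o_P(1),\label{eq:vis}\\
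\|\dg\mathbf D\|^2&\le\textstyle\sum_kd_k^2+\|\dg\mathbf D_0\|^2+o_P(1).\label{eq:total}
\end{align}

It remains to bound $\dg\mathbf D_0$. Write $D_0=\sum_ac_af_a\otimes f_a$, with finitely many orthonormal $f_a\in\ker T$. Put $\mathbf C=\operatorname{diag}(c_a)$ and $\mathbf y_i=(\mathbf u_i^T\mathbf f_a)_a$. Consider the matrix-valued measures
\begin{align}
\nu_N=\sum_i\mathbf y_i\mathbf y_i^T\delta_{\xi_i},\qquad\nu=\big(\langle f_a,E(\cdot)f_b\rangle\big)_{a,b}.\nonumber
\end{align}
Theorem~\ref{th:limit} gives vague convergence of $\nu_N$ to $\nu$. The total masses converge to $\nu(\mathbb R)=\mathbf I$, so the convergence is weak. Partition $\mathbb R$ into finitely many intervals $J$ whose endpoints are not atoms. Then
\begin{align}
\|\dg\mathbf D_0\|^2&\le\sum_J\sum_{i,j:\ \xi_i,\xi_j\in J}(\mathbf y_i^T\mathbf C\mathbf y_j)^2\nonumber\\
&=\sum_J\tr\big[(\mathbf C\nu_N(J))^2\big]\to\sum_J\tr\big[(\mathbf C\nu(J))^2\big].\nonumber
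\end{align}
The last sum is the mass of $\bigcup_JJ\times J$ under the finite measure $\tr[\mathbf C\nu(\mathrm d\xi)\mathbf C\nu(\mathrm d\xi')]$. Under successive refinements it tends to the mass of the diagonal, which is $\Gamma$. With \eqref{eq:proj} and \eqref{eq:total}, this proves $R_N\ge R_\infty-\Gamma-o_P(1)$.

Now assume (A2). Every hidden frequency $\theta$ is nonzero, so $-\theta$ is a different atom with the same mass. Since $E(\mathbb R)=P_0$, we get $E_\theta\preceq P_0/2$. Consequently,
\begin{align}
\Gamma\le\frac12\sum_\theta\tr(D_0E_\theta D_0)\le\frac12\|D_0\|_F^2.\nonumber
\end{align}
Together with Proposition~\ref{pr:base}, this establishes our main result.

\begin{theorem}\label{th:half}
Under (A1), for every target,
\begin{align}
R_\infty-\Gamma-o_P(1)\le R_N\le R_\infty+o_P(1).\nonumber
\end{align}
In particular, $R_N\to R_\infty$ if $W$ has no hidden frequencies. If (A2) also holds, then $\Gamma\le R_\infty/2$, and so
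\begin{align}
R_N\ge\tfrac12R_\infty-o_P(1).\nonumber
\end{align}
\end{theorem}

\begin{myremark}
Assumption (A1) cannot be dropped. Take two equal blocks, with edge probability $1/2$ inside each and $0$ between them. Let $e_1,e_2$ be their normalized indicators, and let $D=e_1\otimes e_1-e_2\otimes e_2$. Then $R_\infty=2$. If the sampled blocks have sizes $N_a$, their leading adjacency eigenvalues are $N_a/2+O_P(1)$ \cite{FK}. These are distinct w.h.p., and their eigenvectors approach $\mathbf e_a$. Interpolation gives $R_N\to0$.
\end{myremark}

\subsection{Short Filters}

Suppose that $V\ge v_0>0$. We show that a short filter cannot isolate a hidden frequency while remaining small on the rest of the spectrum. Set
\begin{align}
C_1&=5\big(1+\sqrt{2/v_0}\big),& c&=\frac1{4\log(32eC_1)},\nonumber\\
K&=\lfloor c\log N\rfloor,&\eta&=\frac1{4C_1K}.\nonumber
\end{align}

Let $\im z=\eta$ and $\tau=N^{-1}\im\tr\bG$. For large $N$,
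\begin{align}
\im(z+\Sigma_i)\ge\eta+v_0\big(\tau-1/(N\eta)\big)\ge v_0\tau.\nonumber
\end{align}
So \eqref{eq:dyson} gives $\tau\le\|\bG\|\le2/(v_0\tau)$. Apply \eqref{eq:var} and a union bound at the $O(\log N)$ points with $\operatorname{Re}z\in\eta\mathbb Z\cap[-3,3]$. At all of them, w.h.p., $N^{-1}\im\tr\mathbf G\le C_1/5$. An eigenvalue within $2\eta$ of $\operatorname{Re}z$ contributes at least $1/(5\eta)$ to $\im\tr\mathbf G$. Thus, w.h.p., every interval $[\xi-\eta,\xi+\eta]$ with $|\xi|\le2$ contains at most $C_1N\eta=N/(4K)$ eigenvalues of $\mathbf Y$.

On this event, let $q$ be any polynomial of degree at most $K$ with $\|q(\mathbf Y)\|_F\le1$. Since $\tr\mathbf Y^2\le N$, at most $N/4$ eigenvalues lie outside $[-2,2]$. At most $N/4$ have $|q(\xi_i)|>2/\sqrt N$. From the remaining $N/2$ or more, we can greedily select $K+1$ with mutual distances exceeding $\eta$. Lagrange interpolation at these points gives
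\begin{align}
\sup_{[-2,2]}|q|&\le\frac2{\sqrt N}\sum_{j=0}^K\frac{(4/\eta)^K}{j!\,(K-j)!}\nonumber\\
&\le\frac2{\sqrt N}(32eC_1)^K\le2N^{-1/4}.\nonumber
\end{align}
Outside $[-2,2]$ we have $|q(\xi_i)|\le1$, and the mass of $\nu_N$ there tends to zero. Therefore
\begin{align}
\tr(q(\mathbf Y)\mathbf D_0)=\sum_iq(\xi_i)\,\mathbf y_i^T\mathbf C\mathbf y_i\to0\nonumber
\end{align}
uniformly in $q$. This says that $\|\mathcal P_K\mathbf D_0\|_F\to0$. Now \eqref{eq:proj} and \eqref{eq:vis} give $R_{N,K}\ge R_\infty-o_P(1)$, and the same bound holds for smaller orders.

\begin{theorem}\label{th:short}
Assume (A1) and $W(1-W)\ge v_0>0$. There is $c=c(v_0)>0$ such that $R_{N,K}\to R_\infty$ whenever $K\to\infty$ and $K\le c\log N$.
\end{theorem}

\subsection{Filters of Logarithmic Order}

Let $W$ be a block model and $\theta$ a simple hidden frequency. We construct a deterministic polynomial that isolates $\mathbf u_\theta$.

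Take an interval $J$ as in Proposition~\ref{pr:block}(c). Fix $\ell$ so large that
\begin{align}
\chi(\xi)=\big(1-(\xi-\theta)^2/16\big)^\ell\nonumber
\end{align}
lies in $[0,1/10]$ on $[-2,2]\setminus J$. We sharpen it with the standard majority polynomial
\begin{align}
\beta_n(y)=\sum_{j>n/2}\binom njy^j(1-y)^{n-j},\qquad n=\lceil2\log N\rceil.\nonumber
\end{align}
On $[0,1/10]$ we have $0\le\beta_n\le2^n(0.09)^{n/2}\le1/N$. The same bound holds for $1-\beta_n$ on $[9/10,1]$. Define
\begin{align}
q_\theta(s)=\beta_n\big(\chi(\sqrt Ns)\big)\prod_{k=1}^r(1-s/\lambda_k)^{3(\ell+1)n}.\label{eq:q}
\end{align}
Its degree is $O(\log N)$.

Recall that $\|\mathbf X'\|\le2$ w.h.p., and note that $\boldsymbol\Phi^T\boldsymbol\Phi=\mathbf I+O_P(N^{-1/2})$. By Weyl's inequality, $\mathbf S$ has $r$ eigenvalues $\lambda_k+O_P(N^{-1/2})$, and w.h.p. all others satisfy $|s|\le2/\sqrt N$.

At each of the $r$ large eigenvalues, the first factor of \eqref{eq:q} has modulus at most $(3N^\ell)^n$. There $|\prod_k(1-s/\lambda_k)|\le N^{-1/3}$ w.h.p., so $|q_\theta|\le(3/N)^n$. At all other eigenvalues, the product in \eqref{eq:q} is $1+O(N^{-1/2}\log N)$. The first factor is within $1/N$ of one at the eigenvalue that tends to $\theta$ after rescaling, and within $1/N$ of zero at the rest. Hence
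\begin{align}
\|q_\theta(\mathbf S)-\mathbf u_\theta\mathbf u_\theta^T\|_F\to0.\label{eq:isolate}
\end{align}

Algorithm~\ref{alg} adds these polynomials to the graphon design.

\begin{algorithm}
\caption{Corrected Graphon Filter ($W$, $D$, $N$)}\label{alg}
\begin{algorithmic}
\State choose $h_0$ with $h_0(0)=h_0'(0)=0$ and $h_0(\lambda_k)=d_k$
\State choose a finite set $\Theta$ of simple hidden frequencies
\State compute $d_\theta=\tr(DE_\theta)$ from \eqref{eq:residue}
\State return $h_N=h_0+\sum_{\theta\in\Theta}d_\theta q_\theta$
\end{algorithmic}
\end{algorithm}

Proposition~\ref{pr:base} gives $\|h_0(\mathbf S)-\mathbf D\|_F^2\to R_\infty$. Proposition~\ref{pr:block}(c) gives $\mathbf u_\theta^T\mathbf D\mathbf u_\theta\to d_\theta$, while $\mathbf u_\theta^Th_0(\mathbf S)\mathbf u_\theta\to0$. By \eqref{eq:isolate}, each correction therefore lowers the limiting residual by $d_\theta^2$. For rank-one $E_\theta$, this equals $\tr[(D_0E_\theta)^2]$. Enlarging $\Theta$ and comparing with Theorem~\ref{th:half}, we arrive at the exact limit.

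\begin{theorem}\label{th:block}
Let $W$ be a block model satisfying (A1), with all hidden frequencies simple. Both conditions hold automatically if $T$ has rank one. Then
\begin{align}
R_N\to R_\infty-\Gamma.\nonumber
\end{align}
For each finite $\Theta$, the polynomial $h_N$ has degree $O(\log N)$, does not depend on the sampled graph, and has squared residual tending to $R_\infty-\sum_{\theta\in\Theta}d_\theta^2$.
\end{theorem}

In these models, the whole improvement can be obtained from $W$ and $N$. Observing the edges adds nothing in the limit.

\section{Examples}
\label{sec:ex}

\subsection{Models Without Hidden Frequencies}

Proposition~\ref{pr:atoms}(c) covers every graphon with $0.15\le W\le0.85$, as well as every constant graphon in $(0,1)$. There are also no hidden frequencies when $T$ is injective.

The kernel $e^{-10|x-y|}$ is injective because it is strictly positive definite. For $\frac12+\frac12\sin(\frac72\pi xy)$, expanding $Tf=0$ in powers of $x$ shows that all odd moments of $f$ vanish, so $f=0$. Thus none of the three models in the filtering experiments of \cite{ML} has a hidden frequency.

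\subsection{Consensus Filtering}

Fix $0<t\le1/3$ and put $\alpha=1/(1+t^3)$. Let the core $U_1$ have measure $\alpha t^3$, and the periphery $U_2$ have measure $\alpha$. Take the edge probabilities
\begin{align}
\frac12\begin{pmatrix}1&t^2\\t^2&t^4\end{pmatrix}.\label{eq:model}
\end{align}
This graphon has rank one and satisfies (A1) and (A2). With $e_1,e_2$ the normalized block indicators, set
\begin{align}
\phi=\frac{e_1+\sqrt t\,e_2}{\sqrt{1+t}},\qquad f=\frac{e_2-\sqrt t\,e_1}{\sqrt{1+t}}.\nonumber
\end{align}
Then $\phi$ is the eigenfunction of $T$, and $f\in\ker T$. The constant signal is $1=\sqrt\alpha\,(t^{3/2}e_1+e_2)$. For $D=1\otimes1$ we find
\begin{align}
\kappa:=\langle1,f\rangle^2=\frac{(1-t)^2}{1-t+t^2},\qquad R_\infty=1-(1-\kappa)^2.\nonumber
\end{align}
For small $t$, the constant signal lies almost entirely in the null space, and the graphon design fails almost completely.

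To find the hidden frequencies, note that
\begin{align}
\cV=\frac{\alpha t^2}4\begin{pmatrix}t&2-t^2\\t^3(2-t^2)&t^2(2-t^4)\end{pmatrix}\nonumber
\end{align}
and $Q=(m_1+tm_2)/(1+t)$. By Proposition~\ref{pr:block}, we need the stable solutions of the form $m=(tu,-u)$. With $y=\alpha u^2t^3/4$, the two coordinates of \eqref{eq:qve} become
\begin{align}
\theta u=\frac{2y(1-t^2)-1}t,\qquad\theta u=1+2yt(1-t^2).\nonumber
\end{align}
These are linear in $\theta u$ and $y$. Their solution is
\begin{align}
y=\frac{1+t}{2(1-t^2)^2},\qquad\theta u=\frac1{1-t},\nonumber
\end{align}
which gives exactly two candidates $\pm\theta$, with $\theta^2=t^3/(2(1-t+t^2))$. At both,
\begin{align}
L&=y\begin{pmatrix}t^2&t(2-t^2)\\t^2(2-t^2)&t(2-t^4)\end{pmatrix},\nonumber\\
\gamma&:=\det(I-L)=1-\frac{t(2-t)(1+t^2)}{2(1-t)^2}\ge\frac{11}{36}.\nonumber
\end{align}
The matrix $L$ has positive entries and determinant $-2y^2t^3(1-t^2)^2<0$. So $\gamma>0$ implies that its Perron root is less than one, and both candidates are stable.

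For the residue, we compute
\begin{align}
(1,t)\operatorname{adj}(I-L)\,(t^2,1)^T&=t(1+t)+2yt(1-t^2)^2\nonumber\\
&=2t(1+t).\nonumber
\end{align}
Hence $\int m'\phi^2=2tu^2/\gamma$. Since $m\phi=-u\sqrt t\,f$, formula \eqref{eq:residue} gives
\begin{align}
E_{\theta}=E_{-\theta}=\frac\gamma2\,f\otimes f,\qquad\Gamma=\frac{\gamma^2\kappa^2}2.\nonumber
\end{align}
Both $\gamma$ and $\kappa$ tend to one as $t\to0$. Theorem~\ref{th:block} now yields the following.

\begin{theorem}\label{th:sharp}
For consensus on the model \eqref{eq:model},
\begin{align}
R_N\to1-(1-\kappa)^2-\tfrac12\gamma^2\kappa^2<R_\infty.\nonumber
\end{align}
This limit is attained by deterministic filters of order $O(\log N)$. Its ratio to $R_\infty$ tends to $1/2$ as $t\to0$, so the constant in Theorem~\ref{th:half} is sharp.
\end{theorem}

The table evaluates these formulas. Each row is a limit in $N$ at fixed $t$, and small $t$ calls for very large graphs.
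\begin{center}
\begin{tabular}{c|ccc}
$t$&$\gamma$&$R_\infty$&$\lim R_N$\\\hline
$1/3$&0.306&0.816&0.801\\
$1/10$&0.882&0.988&0.680\\
$1/100$&0.990&1.000&0.520
\end{tabular}
\end{center}

\begin{myremark}
The bound of $3$~dB concerns white inputs. On sampled graphon signals the improvement can be much larger. Let $\mathbf H=q_\theta(\mathbf S)+q_{-\theta}(\mathbf S)$ and $\mu=\langle1,g\rangle$. By \eqref{eq:isolate} and Proposition~\ref{pr:block}(c), $\|\mathbf H\mathbf g-\mathbf D\mathbf g\|^2$ tends to
\begin{align}
\gamma\langle f,g\rangle^2-2\gamma\sqrt\kappa\,\mu\langle f,g\rangle+\mu^2.\nonumber
\end{align}
As $t\to0$, we have $\|f-1\|\to0$, so this limit vanishes uniformly over $\|g\|\le1$. In contrast, a graphon filter multiplies all of $\ker T$ by $h(0)$. Test it on $f$ and on a unit signal with mean zero in each block. Its error on one of the two is at least $1/2-o(1)$.
\end{myremark}

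\section{Conclusion}

We compared filter design on a graphon with the best design on its samples. The null space of the graphon operator has a deterministic limiting spectrum at scale $N^{-1/2}$. When the nonzero eigenvalues are simple, only the atoms of that spectrum can improve on the graphon design. Under (A2) the atoms come in opposite pairs, which limits the improvement to a factor of two, and consensus on a two-block model approaches this factor. For block models with simple hidden frequencies, logarithmic order is necessary for any improvement and sufficient to approach the optimum. Two questions remain open: whether the factor two survives without (A2), and when the full gain $\Gamma$ is attained for graphons of infinite rank.

\end{document}
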